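# On the Uniqueness of Equilibrium in Network Models with Transposed Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allen, Arkolakis and Li show that a constant-elasticity network model has a unique equilibrium if the matrix of absolute elasticities has spectral radius at most one. They also show that this condition cannot be improved when every interaction may have its own network. In their spatial applications, however, two interactions use the same network in opposite directions. For every elasticity matrix and every pattern of such ties, this note gives the exact condition for uniqueness, up to scale, on all strictly positive networks. On each irreducible block of interactions, either the spectral condition remains necessary, or an accounting identity holds and a semidefinite condition replaces it. As a consequence, the nondegenerate universal gravity model with balanced trade has a unique interior equilibrium for all positive, finite frictions, symmetric or not, exactly when its elasticities satisfy $(1+2\phi)(1+2\psi)\ge0$. In an economic geography model with congestion, by contrast, any nonzero spatial productivity spillover produces multiple equilibria on some geography.

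## 1 Introduction

Quantitative spatial models are built from bilateral flows, and each flow is counted twice. A shipment is one location's export and another's import, and a commuter is one block's resident and another's worker. The equilibrium conditions therefore come in pairs that share a matrix of frictions. Does this structure make uniqueness easier to obtain? If so, for which models?

This note answers both questions for the constant-elasticity systems of Allen, Arkolakis and Li (2020), henceforth AAL. There are $N$ agents and $H$ interactions, and an equilibrium is a positive array $x$ such that

$$\lambda_h x_{ih}=\sum_{j=1}^N K_{ijh}\prod_{k=1}^H x_{jk}^{\alpha_{hk}} \tag{1}$$

for some scalars $\lambda_h>0$. The kernels $K_h=(K_{ijh})$ are strictly positive. Equilibria that differ only by a rescaling of the columns $x_{\cdot h}$ are identified.

Let $\mathbf A=(|\alpha_{hk}|)$. AAL prove uniqueness when $\rho(\mathbf A)\le1$. When $\rho(\mathbf A)>1$, they construct kernels with several equilibria, and so call their condition globally necessary. That construction chooses the $H$ kernels independently. Their urban and geography applications instead have $K_2=K_1^\top$, so the construction does not apply to them.

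The contribution here is the exact condition when any collection of kernels is tied by transposition. Usually the ties make no difference. They can help only when each outcome enters the system through a flow whose totals are proportional to those of the outcome's own flow. Differences between equilibria can then be measured by flow-weighted variances, and the signs of the elasticities matter. For a single balanced flow, the absolute values in AAL's condition can simply be removed.

The closest earlier results concern gravity models. For general frictions, Allen, Arkolakis and Takahashi (2020) prove uniqueness when the demand and supply elasticities satisfy $\phi,\psi\ge0$ or $\phi,\psi\le-1$. The larger region $(1+2\phi)(1+2\psi)\ge0$ was known under symmetry or quasi-symmetry of frictions (that paper and Allen and Arkolakis, 2014). For CES exchange economies, which include the case $\psi=0$, Codenotti et al. (2005) identify the threshold of one half for the elasticity of substitution. Bifulco et al. (2022) allow heterogeneous elasticities under sign restrictions, and Kucheryavyy, Lyn and Rodríguez-Clare (2024) treat two regions. To my knowledge, neither the classification below nor the full gravity region for asymmetric frictions was known.

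Two of the tools are borrowed. One is the index theorem (Dierker, 1972; Kehoe, 1985). The other comes from robust control, where a spectral radius governs sup-norm perturbations (Khammash and Pearson, 1991) and semidefinite tests govern Euclidean ones (Fan, Tits and Doyle, 1991; Megretski and Treil, 1993). The work here is to decide which regime applies and to turn a failed test into two equilibria of a finite nonlinear economy.

Section 2 states the results, Section 3 applies them, and the Appendix contains the proofs.

## 2 Main Results

Write $z_{jh}=\prod_kx_{jk}^{\alpha_{hk}}$. At an equilibrium, define the share matrices

$$P_h(i,j)=\frac{K_{ijh}z_{jh}}{\sum_lK_{ilh}z_{lh}}.$$

On the space $(\mathbb R^N/\mathbb R\mathbf 1)^H$ of log outcomes modulo scale, the Jacobian of the right side of (1) is

$$(Ju)_h=P_h\sum_k\alpha_{hk}u_k .$$

The following form of the index theorem is used in both directions.

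**Lemma 1.** *Fix any positive kernels.*

*(i) An equilibrium exists.*

*(ii) It is unique if at no equilibrium does $J$ have a real eigenvalue in $[1,\infty)$.*

*(iii) It is not unique if $\det(I-J)<0$ at some equilibrium.*

*Proof.* See Appendix A.1. □

### 2.1 Main Theorem

Fix a set of *tied* interactions and an involution $h\mapsto\bar h$ on that set. The other interactions are *free*. Positive kernels are *admissible* if $K_{\bar h}=K_h^\top$ for every tied $h$. The case $\bar h=h$ is allowed and means that $K_h$ is symmetric.

Each tied interaction defines a flow

$$X^h_{ij}=z_{i\bar h}K_{ijh}z_{jh},\qquad X^{\bar h}=(X^h)^\top .$$

Let $e_h$ be the $h$th unit vector and $\alpha_h$ the $h$th row of $\alpha$. By (1), the row totals of the flow are

$$\sum_jX^h_{ij}=\lambda_h\prod_kx_{ik}^{m_{hk}},\qquad m_h\equiv e_h+\alpha_{\bar h}. \tag{2}$$

A pair is *balanced* if $m_h=m_{\bar h}$. In that case every agent's inflow equals its outflow.

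Partition the interactions into *blocks*, the strongly connected components of the graph with an arc $h\to k$ whenever $\alpha_{hk}\ne0$. Call a block $\mathcal C$ *closed* if all its members are tied and

$$h,k\in\mathcal C,\ \ \alpha_{hk}\neq0\quad\Longrightarrow\quad m_k=m_{\bar h}. \tag{3}$$

Otherwise call it *open*.

For a closed block, take vectors $(u_h)_{h\in\mathcal C}$ in a Euclidean space, not all zero, and put $v_h=\sum_{k\in\mathcal C}\alpha_{hk}u_k$. The *quadratic radius* $q(\mathcal C)$ is the supremum of the $r\ge0$ for which such vectors can satisfy

$$|v_h|\ge r|u_h|\quad(h\in\mathcal C),\qquad \langle u_h,v_{\bar h}\rangle=\langle u_{\bar h},v_h\rangle\quad(h,\bar h\in\mathcal C). \tag{4}$$

It is zero if there are no such vectors.

**Theorem 1.** *Fix $\alpha$ and the pattern of ties. System (1) has a unique equilibrium for every $N$ and all admissible kernels if and only if both of the following hold:*

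*(i) $\rho(\mathbf A_{\mathcal C})\le1$ for every open block $\mathcal C$, where $\mathbf A_{\mathcal C}$ is the corresponding principal submatrix;*

*(ii) $q(\mathcal C)\le1$ for every closed block $\mathcal C$.*

*Proof.* See Appendix A.2. □

Part (i) extends global necessity to tied kernels. For example, if $\mathbf A$ is irreducible and even one kernel is free, no ties among the others can improve on AAL's condition. The reason is that a small group of agents can respond to a larger group without affecting it. Chains of such groups amplify a disturbance at the rate $\rho(\mathbf A)$, and in an open block the amplified disturbance can be fed back to its source.

Part (ii) covers the case in which that feedback is impossible, because an agent's influence is always weighted by the size of its flows. For a single flow the answer is explicit.

**Corollary 1.** *Let $H=2$ and $K_2=K_1^\top$. Suppose that either*

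*(a) the flow is balanced, that is, $\alpha_{21}=\alpha_{11}-1$ and $\alpha_{22}=\alpha_{12}+1$; or*

*(b) $\alpha_{11}=\alpha_{22}=0$.*

*Then the equilibrium is unique for every $N$ and every positive $K_1$ if and only if all real eigenvalues of the signed matrix $\alpha$ lie in $[-1,1]$. This means $|\alpha_{11}+\alpha_{12}|\le1$ in case (a) and $\alpha_{12}\alpha_{21}\le1$ in case (b). For every other $\alpha$, the exact condition is $\rho(\mathbf A)\le1$.*

*Proof.* See Appendix A.3. □

### 2.2 Remarks

**Remark 1 (Scalars).** Rescaling the columns of $x$ by a vector $c$ adds $(\alpha-I)\ln c$ to $\ln\lambda$. If $I-\alpha$ is invertible, Theorem 1 therefore also characterizes uniqueness for the system with $\lambda\equiv1$. For a balanced pair, summing (2) over $i$ gives $\lambda_h=\lambda_{\bar h}$.

**Remark 2 (The quadratic radius).** For fixed $r$, conditions (4) are linear in the Gram matrix of the $u_h$, so they form a semidefinite feasibility problem of order at most $H$. The triangle inequality and the Collatz–Wielandt formula give $q(\mathcal C)\le\rho(\mathbf A_{\mathcal C})$. Summing squares in (4) gives $q(\mathcal C)\le\|\alpha_{\mathcal C}\|_2$.

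The two radii can differ for every $H\ge3$. Tie all interactions and let $\alpha_h=\frac2H\mathbf 1-e_{\bar h}$. This system is closed and $\alpha$ is orthogonal, so $q\le1$, while $\rho(\mathbf A)=3-4/H$.

**Remark 3 (Fragility of balanced flows).** Suppose a balanced pair $h\ne\bar h$ lies in an open block with at least three members. Then some admissible kernels give multiple equilibria, however weak the links to the other members are.

Indeed, the pair's $2\times2$ submatrix of $\alpha$ has left eigenvector $(1,-1)$ with eigenvalue one. An irreducible nonnegative matrix has a strictly larger spectral radius than any proper principal submatrix. Hence $\rho(\mathbf A_{\mathcal C})>1$.

**Remark 4 (Computation).** Under the conditions of Theorem 1, the proof shows that $I-J$ is always invertible. The equilibrium is thus a smooth function of the kernels. It can be traced without turning points along the segment from uniform kernels to the given ones.

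Simple iteration may fail, however. The balanced matrix

$$\alpha=\begin{pmatrix}3&-3\\2&-2\end{pmatrix}$$

has eigenvalues $1$ and $0$, so the equilibrium is always unique, although $\rho(\mathbf A)=5$. If $K_1$ is doubly stochastic and near the cyclic shift on four agents, $J$ has an eigenvalue near $5\sqrt{-1}$.## 3 Applications

### 3.1 Trade Networks

In the universal gravity model with balanced trade, output prices $p_i$, price indices $P_i$ and incomes $Y_i=c_ip_i(p_i/P_i)^\psi$ satisfy

$$p_i^\phi Y_i=\sum_j\tau_{ij}^{-\phi}P_j^\phi Y_j,\qquad P_i^{-\phi}=\sum_j\tau_{ji}^{-\phi}p_j^{-\phi}.$$

**Corollary 2.** *Let $\phi\ne0$ and $1+\phi+\psi\ne0$. The model has exactly one positive equilibrium, up to the numéraire, for every $N$ and all positive, finite $\tau_{ij}$ and $c_i$, if and only if*

$$(1+2\phi)(1+2\psi)\ge0 .$$

Asymmetric frictions therefore leave the uniqueness region unchanged. The result covers Armington elasticities $1+\phi$ between one half and one together with elastic supply. It also covers backward-bending supply down to $\psi=-1/2$ whenever $\phi>-1/2$. Appendix B.1 gives the details.

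### 3.2 Economic Geography

AAL (Online Appendix B.2.1) add spatial productivity spillovers to the model of Allen and Arkolakis (2014). With total population fixed, and with $\gamma$ denoting the spillover elasticity, the equations are

$$\begin{aligned}
L_iA_i^{1-\sigma}w_i^\sigma&=W^{1-\sigma}\sum_jT_{ij}^{1-\sigma}\bar u_j^{\sigma-1}L_j^{1+\beta(\sigma-1)}w_j^\sigma,\\
L_i^{\beta(1-\sigma)}w_i^{1-\sigma}&=W^{1-\sigma}\sum_jT_{ji}^{1-\sigma}\bar u_i^{\sigma-1}A_j^{\sigma-1}w_j^{1-\sigma},\\
A_i&=\bar A_i\sum_jK^A_{ij}L_j^\gamma .
\end{aligned}$$

**Corollary 3.** *Let $\sigma>1$ and $\beta<0$. If $\gamma=0$, the positive equilibrium is unique, up to the numéraire, for all positive, finite frictions and fundamentals. For every $\gamma\ne0$, some economy with a positive spillover matrix $K^A$ has multiple equilibria. Its trade costs can be chosen to satisfy $T_{ii}=1$, $T_{ij}\ge1$ and the triangle inequality. They are not required to be symmetric.*

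No amount of congestion, then, offsets even a weak spillover on all geographies. Appendix B.2 gives the details.

This conflicts with the sufficient condition stated for this model in the September 2020 version of AAL. The conflict comes from a miscalculated inverse, and their main theorem is unaffected. The third row of their matrix $\mathbf\Gamma$ is $(0,1,0)$, so the second row of $\mathbf\Gamma^{-1}$ must be $(0,0,1)$, and the displayed row is different. I make no claim about later revisions of that example.

### 3.3 Commuting Networks

AAL's urban system, their equations (14)–(16), has two commuting equations and one spillover equation. When floor space is the same in every block, the commuting kernels are transposes. With a nonzero spillover elasticity, their matrix $\mathbf A$ is irreducible. If the commuting and spillover kernels range over all positive matrices, Theorem 1 shows that $\rho(\mathbf A)\le1$ is necessary as well as sufficient for uniqueness up to scale.

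## 4 Conclusion

Using one network in both directions relaxes the uniqueness condition only on closed blocks, where the quadratic radius gives the exact answer. The gravity model with balanced trade is the leading example. Its advantage is lost once it interacts in both directions with an unrestricted network.

These results concern uniqueness on all positive networks, and the counterexamples can be very large. How much weaker the conditions become with few agents, or with bounded asymmetry of frictions, is not settled here.

## A Appendix

### A.1 Proof of Lemma 1

Equilibria are the fixed points of the smooth map

$$G(y)_h=\ln\Big(K_h\exp\sum_k\alpha_{hk}y_k\Big)$$

on $(\mathbb R^N/\mathbb R\mathbf 1)^H$. Any two entries of $G(y)_h$ differ by at most $\ln(\max K_h/\min K_h)$, so $G$ has bounded image. The homotopy $y-tG(y)$ shows that $y-G(y)$ has degree one on a large ball. This gives (i).

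Under the hypothesis of (ii), $\det(I-J)>0$ at every zero. Each zero is then isolated and has index $+1$, so there is exactly one. Under the hypothesis of (iii), one zero has index $-1$ and cannot be the only one. □

### A.2 Proof of Theorem 1

#### Sufficiency

Suppose $J$ has a real eigenvalue $\kappa\ge1$ at some equilibrium. By Lemma 1, it suffices to show that (i) or (ii) fails.

The operator $J$ is block triangular, so $\kappa$ is an eigenvalue of the diagonal part belonging to some block $\mathcal C$. Thus there are $u_h\in\mathbb R^N$, $h\in\mathcal C$, not all constant, with

$$\kappa u_h=P_hv_h\pmod{\mathbb R\mathbf 1},\qquad v_h=\sum_{k\in\mathcal C}\alpha_{hk}u_k. \tag{5}$$

Let $d_h=\max_iu_{ih}-\min_iu_{ih}$. A positive stochastic matrix strictly reduces the range of a nonconstant vector. Hence $d_h<(\mathbf A_{\mathcal C}d)_h$ whenever $d_h>0$, and the Collatz–Wielandt formula gives $\rho(\mathbf A_{\mathcal C})>1$. This is AAL's argument, and it settles the case in which $\mathcal C$ is open.

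Now let $\mathcal C$ be closed. Normalize each $X^h$ to have total mass one, and let $\mu_h$ be its vector of row sums. Then $X^h=\operatorname{diag}(\mu_h)P_h$ has column sums $\mu_{\bar h}$. By (2), $\mu_h$ depends on $h$ only through $m_h$.

Center each $u_h$ under $\mu_h$. By (3), $v_h$ is then centered under $\mu_{\bar h}$, so (5) holds with no additive constant.

Form the orthogonal sum of the spaces $L^2(\mu_h)$, with one summand for each distinct value of $m_h$. Place $u_h$ in the summand for $m_h$. By (3), $v_h$ lies in the summand for $m_{\bar h}$. If $u_h\ne0$, strict Jensen's inequality gives

$$|u_h|^2\le\sum_i\mu_{ih}(P_hv_h)_i^2<\sum_{i,j}X^h_{ij}v_{jh}^2=|v_h|^2 .$$

If $h,\bar h\in\mathcal C$, then also

$$\kappa\langle u_h,v_{\bar h}\rangle=\sum_{i,j}X^h_{ij}v_{i\bar h}v_{jh}=\kappa\langle u_{\bar h},v_h\rangle .$$

So (4) holds with some $r>1$, and $q(\mathcal C)>1$.

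#### Necessity of (i)

Let $\mathcal C$ be open with $\rho(\mathbf A_{\mathcal C})>1$. The plan is to build an equilibrium at which $\det(I-J)<0$.

Choose $a,b\in\mathcal C$ with $\alpha_{ab}\ne0$, a vector $w\in\mathbb R^H$ and a number $\theta$, as follows.

- If $\mathcal C$ has a free member, let $b$ be free and set $w=0$, $\theta=1$.
- Otherwise (3) fails, so choose $a,b$ with $m_b\ne m_{\bar a}$. Choose $w,\theta$ so that $m_b\cdot w>\theta>m_{\bar a}\cdot w$ and $m_h\cdot w\ne\theta$ for all tied $h$.

Let $\mathcal F$ be the set of tied $h$ with $m_h\cdot w>\theta$. In both cases,

$$b\text{ tied}\ \Rightarrow\ b\in\mathcal F,\qquad a\text{ tied}\ \Rightarrow\ \bar a\notin\mathcal F. \tag{6}$$

**Step 1: a loop with gain above one.** Give each word $(h_1,\dots,h_L)$ with $h_1=b$ and $h_L=a$ the weight

$$\alpha_{h_1h_2}\cdots\alpha_{h_{L-1}h_L}\,\alpha_{ab}.$$

Let $g_L^+$ and $g_L^-$ be the total absolute weights of the positive and negative words. Their sum is $(\mathbf A^{L-1})_{ba}\mathbf A_{ab}$. This is unbounded in $L$, because $\mathbf A_{\mathcal C}$ is irreducible with spectral radius above one.

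Concatenating words multiplies their weights, so $g^+_{2L}\ge(g_L^+)^2+(g_L^-)^2$. We can therefore fix $L\ge2$ with $g_L^+>1$. Call the positive words of this length *marked*.

**Step 2: a limiting network.** The *types* are a hub $0$ and all words of length between $1$ and $L$ that begin with $b$. Give each type $\tau$ a source $s_h(\tau)$ for every interaction $h$:

- If $\tau$ is a word shorter than $L$, then $s_h(\tau)$ is the extended word $\tau h$.
- If $\tau$ is marked, then $s_b(\tau)$ is the one-letter word $(b)$.
- In all other cases $s_h(\tau)=0$.

Let $J^0$ be the Jacobian obtained when each type puts its whole share on its source:

$$(J^0u)_{\tau,h}=\sum_k\alpha_{hk}u_{s_h(\tau),k}.$$

Represent the quotient by constants as the invariant subspace on which the hub's coordinates vanish. There $J^0=J'+f\varphi$, where $f$ is the indicator of the coordinates $(\tau,b)$ with $\tau$ marked, and $\varphi(u)=\sum_k\alpha_{bk}u_{(b),k}$.

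The operator $J'$ makes each word depend only on longer words, so it is nilpotent. Expanding along the tree of words, $\varphi((I-J')^{-1}f)$ is the sum of the marked weights. Therefore

$$\det(I-J^0)=1-g_L^+<0. \tag{7}$$

**Step 3: positive, transposed flows.** For a word $\tau$ of length $n$, put $\ell^-(\tau)=L+1-n$. Let $\ell^+=\ell^-$, except that $\ell^+=L+1$ on marked words. Put $\ell^\pm(0)=0$. For tied $h$, let $\ell_h=\ell^+$ if $h\in\mathcal F$ and $\ell_h=\ell^-$ otherwise. Then

$$\ell_{\bar h}(s_h(\tau))<\ell_h(\tau)\qquad(h\text{ tied},\ \tau\ne0). \tag{8}$$

Only two cases need checking. If the source $\tau h$ is marked, then $h=a$, and $\ell_{\bar a}=\ell^-$ by (6). If $\tau$ is marked and $h=b$, then (6) makes the two sides equal to $L$ and $L+1$.

For small $\eta>0$, define probability vectors by $\pi^\pm(\tau)=\eta^{\ell^\pm(\tau)}$ for $\tau\ne0$, with the remaining mass on the hub. Let $\pi_h$ be the one that corresponds to $\ell_h$. Let $B^h$ have entry $\pi_h(\tau)$ at $(\tau,s_h(\tau))$ for each $\tau\ne0$, and zeros elsewhere. Put

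$$C^h=(1-\sqrt\eta)\big(B^h+(B^{\bar h})^\top\big),\qquad r_h=\pi_h-C^h\mathbf 1,\qquad Y^h=C^h+\frac{r_hr_{\bar h}^\top}{\mathbf 1^\top r_h}.$$

By (8), row $\tau$ of $(B^{\bar h})^\top$ sums to $O(\eta)\pi_h(\tau)$. Hence $r_h(\tau)=(\sqrt\eta+O(\eta))\pi_h(\tau)$ for $\tau\ne0$, and $r_h(0)=1-O(\eta)$. Also $\mathbf 1^\top r_h=\mathbf 1^\top r_{\bar h}$.

For small $\eta$, therefore, $Y^h$ is positive, has row sums $\pi_h$, and satisfies $Y^{\bar h}=(Y^h)^\top$. As $\eta\to0$, the share matrix $Q_h=\operatorname{diag}(\pi_h)^{-1}Y^h$ tends to the zero-one matrix of $s_h$. For free $h$, take any positive stochastic $Q_h$ that tends to the zero-one matrix of $s_h$.

By (7), we can fix $\eta$ so that the determinant built from the $Q_h$ is negative.

**Step 4: agents and kernels.** Populate type $\tau$ with two groups:

- $\lceil Me^{-\theta t}\pi^+(\tau)\rceil$ agents with $\ln x_i=tw$;
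- $\lceil Me^{\theta t}\pi^-(\tau)\rceil$ agents with $\ln x_i=-tw$.

Write $\tau_i$ for agent $i$'s type and $n_\tau$ for the number of agents of type $\tau$. For tied $h$, let $\mu_h$ be the probability vector with $\mu_{ih}\propto\exp(m_h\cdot\ln x_i)$. Let $\tilde\pi_h(\tau)$ be its mass on type $\tau$.

As $M\to\infty$, $\tilde\pi_h$ tends to the probability vector proportional to

$$e^{t(m_h\cdot w-\theta)}\pi^++e^{-t(m_h\cdot w-\theta)}\pi^- .$$

Taking first $t$ and then $M$ large thus makes every $\tilde\pi_h$ arbitrarily close to $\pi_h$. The matrices

$$\tilde Y^h=Y^h+\tilde\pi_h\tilde\pi_{\bar h}^\top-\pi_h\pi_{\bar h}^\top$$

are then positive, transposed in pairs, and have row sums $\tilde\pi_h$. Their share matrices $\tilde Q_h$ still give a negative determinant.

Define the kernels by

$$K_{ijh}=\frac{\tilde Y^h(\tau_i,\tau_j)}{z_{i\bar h}z_{jh}}\cdot\frac{\mu_{ih}}{\tilde\pi_h(\tau_i)}\cdot\frac{\mu_{j\bar h}}{\tilde\pi_{\bar h}(\tau_j)}\quad(h\text{ tied}),\qquad K_{ijh}=\frac{x_{ih}\,Q_h(\tau_i,\tau_j)}{n_{\tau_j}z_{jh}}\quad(h\text{ free}).$$

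They are admissible. For tied $h$, we have $\sum_jK_{ijh}z_{jh}=\mu_{ih}/z_{i\bar h}$, which is proportional to $x_{ih}$. For free $h$, the sum equals $x_{ih}$. So $x$ is an equilibrium.

Each $P_h$ maps all vectors to vectors that are constant on types, and it acts on the latter as $\tilde Q_h$ or $Q_h$. Hence $\det(I-J)$ equals the negative determinant at the level of types. Lemma 1(iii) gives a second equilibrium.

#### Necessity of (ii)

Let $u_h,v_h\in\mathbb R^n$ satisfy (4) with $r>1$, and put $t=1/r$. Set $u_h=v_h=0$ outside $\mathcal C$. Both conditions in (4) then hold for every tied $h$.

Agents will be points $\xi_i\in\mathbb R^n$. We construct doubly stochastic kernels, so that $x\equiv1$ is an equilibrium, with a second equilibrium that equals $\exp(\varepsilon\langle u_h,\xi_i\rangle)$ on $\mathcal C$.

**Step 1: linear maps.** There are matrices $S_h$ with

$$\|S_h\|_2\le t,\qquad S_hv_h=u_h,\qquad S_{\bar h}=S_h^\top .$$

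If $v_{\bar h}=0$, then $u_{\bar h}=0$, and we take $S_h=u_hv_h^\top/|v_h|^2$, or zero if $v_h=0$. The case $v_h=0$ is symmetric.

If both vectors are nonzero, use orthonormal bases of the domain and range that begin with $v_h/|v_h|$ and $v_{\bar h}/|v_{\bar h}|$. The requirements prescribe the first column and the first row of $S_h$. By (4), these have length at most $t$ and agree in their common entry. Parrott's (1978) completion theorem states that such a row and column can be completed to a matrix of operator norm at most $t$. If $h=\bar h$, take the symmetric part of the completion.

**Step 2: a bounded distribution with Gaussian exponential moments.** Let $\mathcal L$ be the set of nonzero vectors among the $u_h$, $v_h$ and $u_h+v_{\bar h}$. For all small $\varepsilon>0$, we construct a rotation-invariant probability measure $\nu$, on a ball that does not depend on $\varepsilon$, such that

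$$\int e^{\varepsilon\langle\ell,\xi\rangle}\,d\nu(\xi)=e^{\varepsilon^2|\ell|^2/2}\qquad(\ell\in\mathcal L). \tag{9}$$

A standard Gaussian vector has the law of $\sqrt R\,\zeta$, where $\zeta$ is uniform on the unit ball and $R\sim\chi^2_{n+2}$ is independent of $\zeta$. Write

$$\Phi(s)=\mathbb E\,e^{\sqrt s\,\zeta_1}=\sum_kc_ks^k,\qquad c_k>0 .$$

Let $0=s_0<s_1<\dots<s_p$ list zero and the values $\varepsilon^2|\ell|^2$. Gaussian quadrature supplies distinct nodes $R_0,\dots,R_p>0$ and positive weights that reproduce $\mathbb ER^k$ for $0\le k\le p$. Keep these nodes and solve for weights $\omega_j$ in

$$\sum_j\omega_j\Phi(s_lR_j)=\mathbb E\,\Phi(s_lR)=e^{s_l/2},\qquad l=0,\dots,p .$$

Replace these equations by their successive divided differences at $s_0,\dots,s_p$. As $\varepsilon\to0$, the $k$th equation tends to $c_k\sum_j\omega_jR_j^k=c_k\mathbb ER^k$. This is a nonsingular Vandermonde system whose solution is the quadrature weights. So the $\omega_j$ are positive for small $\varepsilon$, and the equation for $l=0$ makes them sum to one.

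Let $\nu$ be the $\omega$-mixture of the laws of $\sqrt{R_j}\,\zeta$. It satisfies (9), and its covariance matrix tends to $I$ as $\varepsilon\to0$. Its density is bounded above and away from zero on the largest ball.

**Step 3: finitely many agents.** Fix $\varepsilon$. Cut the ball into $k$ slabs of equal $\nu$-mass along the first coordinate. Cut each slab in the same way along the second coordinate, and continue. This gives $N=k^n$ cells $D_i$ of mass $1/N$.

The diameters of the cells tend to zero as $k\to\infty$. Indeed, a slab of width $\delta$ cut from a convex subset of the ball contains a copy of that subset scaled by a fixed multiple of $\delta$. It therefore carries at least a fixed multiple of $\delta^n$ of the subset's mass.

Pick $\xi_i^0\in D_i$ and write $f_\ell(\xi)=e^{\varepsilon\langle\ell,\xi\rangle}$. For $y\in\mathbb R^{\mathcal L}$, put

$$\xi_i(y)=\xi_i^0+\sum_\ell y_\ell\nabla f_\ell(\xi_i^0),\qquad F_N(y)=\Big(\frac1N\sum_if_\ell(\xi_i(y))\Big)_{\ell\in\mathcal L}.$$

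The maps $F_N$ converge in $C^1$ near zero to a map $F$ whose value at zero is given by (9). The derivative $F'(0)$ is the Gram matrix of the $\nabla f_\ell$ in $L^2(\nu)$. It is nonsingular because the $f_\ell$ and the constant function are linearly independent on the ball.

For large $N$ there are therefore $y_N\to0$ with $F_N(y_N)=F(0)$. We obtain points $\xi_i$, each within $\varepsilon$ of every point of $D_i$, whose uniform distribution satisfies (9) exactly.

For $f,g\in\mathbb R^N$, write $[f,g]=N^{-1}\sum_if_ig_i$. Define

$$U_{ih}=\frac{\exp(\varepsilon\langle u_h,\xi_i\rangle-\varepsilon^2|u_h|^2/2)-1}{\varepsilon}=\langle u_h,\xi_i\rangle+O(\varepsilon),$$

and define $V_{ih}$ in the same way from $v_h$. Here and below, error terms are uniform in $i$ and $N$. By (9), these vectors have mean zero. By (9) and (4),

$$[U_h,V_{\bar h}]=\varepsilon^{-2}\big(e^{\varepsilon^2\langle u_h,v_{\bar h}\rangle}-1\big)=[U_{\bar h},V_h]. \tag{10}$$

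Moreover, $[U_h,U_h]\to|u_h|^2$ and $[V_h,V_h]\to|v_h|^2$ as $\varepsilon\to0$.

**Step 4: kernels.** Take one $h$ from each tied pair. By the singular value decomposition, $S_h/t$ is the mean of a random orthogonal matrix $O$. If $h=\bar h$, the spectral theorem lets us take $O$ symmetric.

Draw $\xi$ from $\nu$, independently of $O$. With probability $t$, set $\xi'=O^\top\xi$. Otherwise draw $\xi'$ independently from $\nu$. By rotation invariance, $\xi'$ has law $\nu$ and

$$\mathbb E[\langle v_h,\xi'\rangle\mid\xi]=\langle u_h,\xi\rangle,\qquad\mathbb E[\langle v_{\bar h},\xi\rangle\mid\xi']=\langle u_{\bar h},\xi'\rangle. \tag{11}$$

Put $Q_h(i,j)=N\Pr(\xi\in D_i,\ \xi'\in D_j)$ and $Q_{\bar h}=Q_h^\top$. These matrices are doubly stochastic, have entries at least $(1-t)/N$, and are symmetric when $h=\bar h$.

For every tied $h$, the residual $\delta_h=U_h-Q_hV_h$ has mean zero, and by (11) its entries are $O(\varepsilon)$. By (10),

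$$\chi_h\equiv[\delta_h,V_{\bar h}]=[\delta_{\bar h},V_h]=O(\varepsilon).$$

Let $W_h=V_h/[V_h,V_h]$ if $v_h\ne0$, and $W_h=0$ otherwise. These vectors have mean zero and bounded entries. Set

$$K_h=Q_h+\frac1N\Big(\delta_hW_h^\top+W_{\bar h}\delta_{\bar h}^\top-\chi_hW_{\bar h}W_h^\top\Big).$$

Then $K_{\bar h}=K_h^\top$. The correction has zero row and column sums and entries $O(\varepsilon/N)$. So $K_h$ is positive and doubly stochastic for small $\varepsilon$. If $v_h\ne0$,

$$K_hV_h=Q_hV_h+\delta_h+\chi_hW_{\bar h}-\chi_hW_{\bar h}=U_h .$$

If $v_h=0$, then $U_h=V_h=0$ and the same identity holds. Give the free interactions uniform kernels.

**Step 5: two equilibria.** All kernels are stochastic, so $x\equiv1$ is an equilibrium.

For a second one, put $x_{ih}=\exp(\varepsilon\langle u_h,\xi_i\rangle)$ for $h\in\mathcal C$. Put $x_{ih}=1$ for every $h$ from which no path leads to $\mathcal C$. The equations of the latter group hold trivially. Those of $\mathcal C$ hold because $K_h(\mathbf 1+\varepsilon V_h)=\mathbf 1+\varepsilon U_h$.

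None of these equations involves the remaining columns. Lemma 1(i) supplies those columns, once the known ones are absorbed into their kernels. Since some $U_h$ is nonzero with mean zero, this equilibrium is not a rescaling of $x\equiv1$. □

### A.3 Proof of Corollary 1

If $\alpha_{12}\alpha_{21}=0$, the blocks are singletons. Every condition in question then says $|\alpha_{11}|,|\alpha_{22}|\le1$.

Otherwise there is one block, and by (3) it is closed exactly in cases (a) and (b). A real eigenvector of $\alpha$ with eigenvalue $\kappa$ satisfies (4) in one dimension with $r=|\kappa|$. It remains to show that $q>1$ forces a real eigenvalue outside $[-1,1]$. Let (4) hold with $r>1$.

In case (a), the eigenvalues are $1$ and $s=\alpha_{11}+\alpha_{12}$. Balance gives

$$u_1-v_1=u_2-v_2=(1-\alpha_{11})u_1-\alpha_{12}u_2\equiv f .$$

The equality in (4) becomes $\langle u_1,f\rangle=\langle u_2,f\rangle\equiv c$. Hence $|f|^2=(1-s)c$. For some $h$ we have $|u_h-f|>|u_h|$, so $f\ne0$ and $|f|^2>2c$. In particular $c\ne0$. If $c<0$, then $s>1$. If $c>0$, then $1-s>2$, so $s<-1$.

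In case (b), the inequalities in (4) force $u_1,u_2\ne0$ and $|\alpha_{12}\alpha_{21}|>1$. The equality reads $\alpha_{21}|u_1|^2=\alpha_{12}|u_2|^2$. Thus $\alpha_{12}\alpha_{21}>1$, and the eigenvalues $\pm\sqrt{\alpha_{12}\alpha_{21}}$ are real and lie outside $[-1,1]$. □

## B Details of the Applications

### B.1 Trade Networks

Replacing $(p_i,P_i,\tau_{ij})$ by $(c_ip_i,\,c_iP_i,\,\tau_{ij}c_j/c_i)$ reduces the model to the case $c_i=1$. Put $x_{i1}=p_i^\phi Y_i$ and $x_{i2}=P_i^{-\phi}$. This change of variables is invertible under the stated assumptions. It gives (1) with $K_{ij1}=K_{ji2}=\tau_{ij}^{-\phi}$ and

$$\alpha=\frac1{1+\phi+\psi}\begin{pmatrix}1+\psi&-(1+\phi)\\-\phi&\psi\end{pmatrix}.$$

The pair is balanced, so $\lambda_1=\lambda_2$. Exactly one rescaling of $P$ relative to $p$ makes this common value one, which leaves only the numéraire free.

Corollary 1(a) gives the condition $|\psi-\phi|\le|1+\phi+\psi|$. Corollary 2 follows from

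$$(1+\phi+\psi)^2-(\psi-\phi)^2=(1+2\phi)(1+2\psi).\qquad\square$$

### B.2 Economic Geography

Let $x_{i1},x_{i2},x_{i3}$ be the three left sides. The change of variables is invertible, with

$$(1-\beta\sigma)\ln L_i=\ln x_{i1}+\tfrac{\sigma}{\sigma-1}\ln x_{i2}+(\sigma-1)\ln x_{i3}.$$

The system takes the form (1) with $K_{ij1}=K_{ji2}=T_{ij}^{1-\sigma}\bar u_j^{\sigma-1}$, a free third kernel, and

$$\alpha=\frac1{1-\beta\sigma}\begin{pmatrix}1-\beta&\beta\sigma&(\sigma-1)(1-\beta)\\ \beta(\sigma-1)&1&(\sigma-1)(1-\beta)\\ \gamma&\frac{\gamma\sigma}{\sigma-1}&\gamma(\sigma-1)\end{pmatrix}.$$

The pair $\{1,2\}$ is balanced. Given a solution of (1), total population fixes the scale of $L$, the requirement $\lambda_3=1$ fixes the scale of $A$, and $\lambda_1=\lambda_2=W^{\sigma-1}$ determines $W$. So equilibria of (1) correspond one-to-one to equilibria of the model, up to the numéraire.

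If $\gamma=0$, the block $\{3\}$ has radius zero. The block $\{1,2\}$ is closed, and

$$\alpha_{11}+\alpha_{12}=\frac{1-\beta+\beta\sigma}{1-\beta\sigma}\in(-1,1).$$

Appendix A.3 then gives $q\le1$, and Theorem 1 gives uniqueness. If $\gamma\ne0$, the matrix is irreducible and Remark 3 gives multiplicity.

It remains to arrange the restrictions on trade costs. The block has a free member, so the construction for (i) in Appendix A.2 has $x\equiv1$. After scaling, $K_1$ is doubly stochastic. As $M\to\infty$ with the other parameters fixed, its entries lie between two positive multiples of $1/N$.

Replace $K_1$ by $(1-\kappa)K_1+\kappa I$, with $\kappa>0$ small and independent of $M$, and replace $K_2$ by its transpose. The array $x\equiv1$ remains an equilibrium. On vectors that are constant on types, the determinant of $I-J$ remains negative. On the quotient by those vectors, it is a power of $\det(I-\kappa\operatorname{diag}(1,1,0)\alpha)>0$. Multiplicity therefore persists.

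Finally, set $\bar u_j^{\sigma-1}=K_{jj1}$ and $T_{ij}=(K_{jj1}/K_{ij1})^{1/(\sigma-1)}$. Then $T_{ii}=1$, and all other costs lie between two positive multiples of $N^{1/(\sigma-1)}$. For large $N$, they exceed one and satisfy $T_{ik}\le T_{ij}T_{jk}$. □
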